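# Split equilibrium and fixed point problems on boxes without a common solution: from polynomial time to UEOPL- and PPAD-completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for split equilibrium and fixed point problems usually assume that a common solution exists. We drop this assumption and study the cost of computing a generalized solution. We work on finite-dimensional boxes, with bifunctions of variational inequality type whose Lipschitz operators are evaluated exactly by arithmetic circuits. The accuracy is given in binary.

Suppose that the second operator is the gradient of a convex quadratic and that the nonexpansive mappings are projections onto boxes. Then the problem is solvable in polynomial time if the first operator is pseudomonotone, and it is UEOPL-complete if that operator is quasimonotone. In particular, approximating the resolvent of a quasimonotone operator on a rectangle is UEOPL-complete. With one quasimonotone operator, one monotone operator and arbitrary nonexpansive mappings, the problem lies in CLS. With two pseudomonotone operators it is PPAD-complete.

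**MSC:** 65K15; 68Q17; 90C33; 47H05

**Keywords:** Split equilibrium problem; Pseudomonotonicity; Quasimonotonicity; Resolvent; Total search problem

## 1 Introduction

Let $C$ and $D$ be compact boxes in Euclidean spaces, let $L$ be a linear map from the first space to the second, and let $T:C\to C$ and $S:D\to D$ be nonexpansive. For a bifunction $f$ on $C$, write $EP(f)=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$, and similarly for a bifunction $g$ on $D$. The split equilibrium and fixed point problem asks for a point of

$$\Omega=\big(EP(f)\cap \operatorname{Fix}T\big)\cap L^{-1}\big(EP(g)\cap \operatorname{Fix}S\big). \tag{1.1}$$

We take $f(x,y)=\langle Fx,y-x\rangle$ and $g(u,v)=\langle Gu,v-u\rangle$. A bifunction that vanishes on the diagonal and is convex and differentiable in its second variable can be put in this form by taking its diagonal gradient. This preserves its solutions and its monotonicity, pseudomonotonicity or quasimonotonicity.

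Split problems of this kind go back to Moudafi [21], Censor, Gibali and Reich [9], and He [15]. In 2013, Anh [4] combined a pseudomonotone bifunction with a nonexpansive mapping. In 2019, Petrot, Rabbani, Khonchaliew and Dadashi [22] gave a strongly convergent extragradient method for (1.1) in Hilbert spaces, with both bifunctions pseudomonotone. They proposed convergence analysis and more general, nonconvex, problems as the next questions.

Their theorem requires $\Omega\ne\emptyset$. In their Nash–Cournot example this holds because the origin satisfies every constraint, and adding linear cost terms can destroy it. For inconsistent convex feasibility problems one uses a least-squares substitute, as in Byrne [7]; see also [8]. Accordingly, we call $(x,u)$ a *generalized solution* of (1.1) if it solves the variational inequality on $C\times D$ for

$$\Phi(x,u)=\big(Fx+x-Tx+L^*(Lx-u),\ \ Gu+u-Su+u-Lx\big). \tag{1.2}$$

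For continuous data a generalized solution always exists. If $F,G$ are pseudomonotone and $\Omega\neq\emptyset$, the generalized solutions are exactly the pairs $(p,Lp)$ with $p\in\Omega$ (Proposition 4.1).

The difficulty is that pseudomonotonicity is lost under addition, even addition of the identity [24]. Anagnostides, Farina, Sandholm and Zhang [3] gave a polynomial-time method for Lipschitz variational inequalities that have a Minty solution. Soleymani, Farina and Jaillet [23] treated Minty inclusions with the resolvent as an oracle. The splitting methods for nonmonotone sums in [2, 20] assume semimonotonicity or pair monotonicity. Our sums need not have a Minty solution (Example 5.1), and computing a resolvent is a special case of our problem.

We obtain the following classification. The data are Lipschitz and given by circuits, the accuracy is written in binary, and a pair of points refuting an assumption is accepted as an answer.

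| $F$ | $G$ | $T,S$ | Complexity |
|---|---|---|---|
| pseudomonotone | gradient of a convex quadratic | projections onto boxes | polynomial time |
| quasimonotone | gradient of a convex quadratic | projections onto boxes | UEOPL-complete |
| quasimonotone | monotone | nonexpansive | in CLS, UEOPL-hard |
| pseudomonotone | pseudomonotone | projections onto boxes | PPAD-complete |

The two middle rows are the main results. The class UEOPL was introduced by Fearnley, Gordon, Mehta and Savani [13]. It contains the P-matrix linear complementarity problem and the solution of parity, mean-payoff and simple stochastic games. They proved a discrete contraction problem complete and left open the completeness of the other problems that they placed in the class. We know of no earlier variational inequality problem that is complete for UEOPL. The third row shows that one nonmonotone operator does not make the problem PPAD-hard, unless PPAD = CLS. Its proof constructs a potential for local search although neither operator need be a gradient.

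We adapt several known ideas: extragradient cuts [3], a dichotomy of Aussel and Hadjisavvas [5], bisection along a solution curve [1], shifted grids [10], planar embeddings of lines [11, 16, 17], binary merging [6], and a determinant update of Khachiyan [18].

Section 2 fixes the model and proves two lemmas. Section 3 treats sums of two operators, and Sect. 4 applies the results to (1.1). Section 5 contains two examples.

## 2 Preliminaries

Let $X\subset\mathbb R^d$ be a rational box.

**Definition 2.1** An operator $A:X\to\mathbb R^d$ is

- monotone if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y\in X$;
- pseudomonotone if $\langle A(x),y-x\rangle\ge0$ implies $\langle A(y),x-y\rangle\le0$;
- quasimonotone if $\langle A(x),y-x\rangle>0$ implies $\langle A(y),x-y\rangle\le0$.

A point $x\in X$ is an *$\varepsilon$-solution* for $A$ if $\langle A(x),y-x\rangle\ge-\varepsilon$ for all $y\in X$.

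Operators are given by well-behaved arithmetic circuits [12]. These have rational constants and gates $+,-,\times,\max,\min,>$, with at most $\log(\text{size})$ multiplications of nonconstant quantities on each path. They can be evaluated exactly at rational points in polynomial time. The input also contains a claimed Lipschitz constant and $\varepsilon\in(0,1]$, both in binary. A *violation* is a pair of rational points refuting a claimed Lipschitz or monotonicity property. A *potential* is, up to a constant, a function

$$\varphi(x)=\tfrac12\langle Ux,x\rangle+\langle q,x\rangle+\tfrac12\operatorname{dist}^2(Wx,Y)$$

with rational data, where $U$ is symmetric positive semidefinite and $Y$ is a box.

Each of the following problems asks for a violation or an $\varepsilon$-solution for $A+B$.

- **PM+Pot:** $A$ is claimed to be pseudomonotone, and $B=\nabla\varphi$ for a given potential $\varphi$.
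- **QM+Pot:** $A$ is claimed to be quasimonotone, and $B=\nabla\varphi$ for a given potential $\varphi$.
- **QM+Mon:** $A$ is claimed to be quasimonotone, and $B$ is claimed to be monotone.

**Definition 2.2** ([13]) An instance of UniqueEOPL consists of Boolean circuits $\mathsf S,\mathsf P:\{0,1\}^n\to\{0,1\}^n$ and $\mathsf V:\{0,1\}^n\to\{0,\dots,2^m-1\}$, with $\mathsf P(0)=0\ne\mathsf S(0)$ and $\mathsf V(0)=0$. An answer is any of the following:

- (U1) $a$ with $\mathsf P(\mathsf S(a))\ne a$;
- (U2) $a\ne\mathsf S(a)$ with $\mathsf P(\mathsf S(a))=a$ and $\mathsf V(\mathsf S(a))\le \mathsf V(a)$;
- (U3) $a\ne0$ with $\mathsf S(\mathsf P(a))\ne a$;
- (U4) $a\ne b$, neither fixed by $\mathsf S$, with $\mathsf V(a)=\mathsf V(b)$ or $\mathsf V(a)<\mathsf V(b)<\mathsf V(\mathsf S(a))$.

UEOPL is the class of total search problems that reduce to UniqueEOPL in polynomial time.

A problem lies in PLS if it has states of polynomial length for which the following take polynomial time: recognizing a state, finding an initial state, evaluating an integer value, and passing from any state either to an answer or to a state of larger value.

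**Lemma 2.3** ([11, 12]) *Finding an approximate fixed point, or a Lipschitz violation, of a circuit mapping a box into itself is in PPAD. It is PPAD-hard on a square. Moreover, CLS = PPAD $\cap$ PLS.*

Applying this to $x\mapsto P_X(x-A(x)-B(x))$, where $P_X$ is the metric projection, shows that all our problems lie in PPAD.

**Lemma 2.4** ([14]) *Given $v\in(0,1)$, the ellipsoid method successively produces rational centers $c_i$, receiving a nonzero rational vector $g_i$ after each, so that*
$$\operatorname{vol}\{y\in[0,1]^d:\langle g_i,y-c_i\rangle\le0\ \ \forall i\}<v.$$
*The number and bit lengths of the centers are polynomial in $d$ and $\log(1/v)$, and the method runs in polynomial time. If a compact convex $K\subset[0,1]^d$ has volume at least $v$ and admits exact polynomial-time separation, one can also find in polynomial time a point of $K$ minimizing a given linear function to a given accuracy.*

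**Conventions for upper bounds.** After deleting constant coordinates and rescaling, we take $X=[0,1]^d$. An integer $M\ge\max\{d,20\}$ of polynomial bit length bounds the norms and Lipschitz constants of the operators in use. A failure of the norm bound gives a Lipschitz violation together with the origin.

Each use below of a claimed property involves explicitly computed points. Therefore, if a conclusion fails, checking these points produces a violation in polynomial time. We leave this alternative implicit.

**Lemma 2.5** *Let $A$ be quasimonotone, and let $K=\{y\in Q:\theta(y)\le r\}$, where $Q\subset X$ is a rational box, $\theta$ is a potential and $r$ is rational. Given rational $v,\gamma\in(0,1)$ with $\operatorname{vol}K\ge v$, one can find in deterministic polynomial time a point $x\in K$ with $\langle A(x),y-x\rangle\ge-\gamma$ for all $y\in K$.*

*Proof* To *test* a point $x\in K$, compute $w\in K$ minimizing $\langle A(x),\cdot\rangle$ to accuracy $\gamma/2$. If $\langle A(x),w-x\rangle\ge-\gamma/2$, return $x$. Otherwise $x_t=x+t(w-x)$ satisfies

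$$\langle A(x_t),x-x_t\rangle\ge t\gamma/4\qquad\text{for }0<t\le t_0:=\gamma/(4M^3). \tag{2.1}$$

Put $\kappa=t_0\gamma/(4M^2)$ and run the ellipsoid method with threshold $\kappa^dv$. Separate each center outside $K$ from $K$. Test each center $c\in K$, and if the test fails, supply the vector $A(c_{t_0})$. Suppose that every test fails, and denote the points $c_{t_0}$ by $y_i$.

If some $p\in K$ satisfied $\langle A(y_i),p-y_i\rangle\le0$ for all $i$, then by (2.1) the set $p+\kappa(K-p)$ would survive every cut. Its volume excludes this. Let $\Gamma_{ij}=\langle A(y_i),y_j-y_i\rangle$. It follows that no probability vector $\nu$ has $\Gamma\nu\le0$. By linear programming duality, $\mu^{\mathsf T}\Gamma>0$ for some $\mu\ge0$.

Suppose that no $\nu\ge0$ has $\Gamma\nu>0$. By duality, $\mu'^{\mathsf T}\Gamma\le0$ for some nonzero $\mu'\ge0$. Subtract from $\mu$ the largest multiple of $\mu'$ that keeps it nonnegative. The inequality $\mu^{\mathsf T}\Gamma>0$ persists, and some coordinate of $\mu$ is now zero. Delete that row and column, and repeat.

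Thus polynomially many linear programs yield a nonempty index set $I$ and a probability vector $\nu$ on $I$ with $\Gamma_{II}\nu>0$. The point $x=\sum\nu_iy_i$ satisfies $\langle A(y_i),x-y_i\rangle>0$ for $i\in I$. Test it. If the test fails, choose $t\le t_0$ so small that these strict inequalities hold at $x_t$. Quasimonotonicity gives $\langle A(x_t),y_i-x_t\rangle\le0$ for $i\in I$. Averaging contradicts (2.1). □

For $r\in(0,1)$ and a probability measure $\mu$ on $X$, put $\Sigma(\mu)=r^2I+\operatorname{Cov}(\mu)$.

**Lemma 2.6** *Let $\mu,\mu'$ be finitely supported rational probability measures on $X$ whose supports are separated by a slab of width $2r$. Suppose that $\det\Sigma(\mu),\det\Sigma(\mu')\ge D_0$. One can compute in polynomial time a probability measure $\mu''$ on at most $(d+1)^2$ of their support points such that*
$$\det\Sigma(\mu'')\ge\big(1+\tfrac1{20d}\big)D_0.$$
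*Its weights have $O(\log(2d/r))$ bits.*

*Proof* Let $m$ be the mean of $\mu$, and write $\Sigma=\Sigma(\mu)$. Suppose that a support point $p$ has $u^{\mathsf T}\Sigma^{-1}u\ge4d$, where $u=p-m$. Mix $\mu$ with the point mass at $p$, giving the latter weight $t=1/(4d)$. The new matrix dominates $(1-t)(\Sigma+tuu^{\mathsf T})$, so its determinant is at least $\frac32D_0$. The same applies to $\mu'$.

Suppose now that neither measure has such a point. Choose an affine function $\xi$ with unit gradient $n$ such that $\xi\ge r$ on the first support and $\xi\le-r$ on the second. Put $\sigma^2=n^{\mathsf T}\Sigma n$. On the first support, $0\le\xi\le\xi(m)+2\sqrt d\,\sigma$. Hence
$$\sigma^2=r^2+\operatorname{Var}_\mu\xi\le r^2+2\sqrt d\,\sigma\,\xi(m)\le3\sqrt d\,\sigma\,\xi(m).$$
With primes denoting the corresponding quantities for $\mu'$, we obtain $\langle n,m-m'\rangle\ge(\sigma+\sigma')/(3\sqrt d)$.

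The measure $(\mu+\mu')/2$ has matrix $\bar\Sigma+\frac14uu^{\mathsf T}$, where $\bar\Sigma=(\Sigma+\Sigma')/2$ and $u=m-m'$. Concavity of $\log\det$ gives $\det\bar\Sigma\ge D_0$, and
$$u^{\mathsf T}\bar\Sigma^{-1}u\ge\frac{\langle n,u\rangle^2}{n^{\mathsf T}\bar\Sigma n}\ge\frac2{9d}.$$
So in every case we reach determinant at least $(1+\frac1{18d})D_0$.

By Carathéodory elimination, reduce the support to $(d+1)^2$ points while preserving first and second moments. Finally, round the weights, keeping their sum equal to one. Since the matrix dominates $r^2I$, precision $O(\log(2d/r))$ retains the stated gain. □

## 3 Main results

We first let $B=\nabla\varphi$. Put $\eta=\varepsilon/(2d)$ and $\theta=\varphi+\frac\eta2\|\cdot\|^2$. Its minimizer $x^\circ$ on $X$ is computable exactly by convex quadratic programming [19]. Subtract a constant so that $\theta(x^\circ)=0$, and let $M$ serve for $A$ and $\nabla\theta$. Set

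$$H=\frac{\varepsilon}{64M^3},\qquad h=\frac H{d+1},\qquad \tau=\frac{\eta h^2}{2^{11}M^2},\qquad \rho=\frac{\tau\varepsilon}{32M},$$
$$\Delta=\frac{\eta\rho^2}9,\qquad\gamma=\frac{H\Delta^2}{8M^3},\qquad v=\Big(\frac{\Delta}{2M^2}\Big)^d.$$

All these numbers have polynomial bit length. Write $X_k=\{x\in X:\theta(x)\le k\Delta\}$.

Call $x\in X$ a *point of level $k$* if $|\theta(x)-k\Delta|\le\Delta$ and, for some $s\in[0,1]$,

$$\langle sA(x)+\nabla\theta(x),y-x\rangle\ge-\Delta\qquad\forall y\in X. \tag{3.1}$$

This can be checked by linear programming. The point $x^\circ$ has level $0$, and no point has level $k\ge k_{\max}:=\lceil M^2/\Delta\rceil+2$. Strong convexity and (3.1) give

$$s\langle A(x),y-x\rangle\ge\theta(x)-\theta(y)+\tfrac\eta2\|y-x\|^2-\Delta. \tag{3.2}$$

If two points of equal or consecutive levels were more than $\rho$ apart, the right side would be positive in both orders, contradicting quasimonotonicity. Hence

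$$\|x-x'\|\le\rho\le h/8\quad\text{for points of equal or consecutive levels.} \tag{3.3}$$

For $k\ge1$ and rational $c$, let $\operatorname{Loc}(k,c)$ be the output of Lemma 2.5, with parameters $v,\gamma$, on
$$K=X_k\cap\{y:\|y-c\|_\infty\le H\}.$$
We impose its polynomial time limit, and allow it to fail when $\operatorname{vol}K<v$.

**Lemma 3.1** *Let $A$ be quasimonotone and $k\ge1$. Let $x_0$ be a given point of level $k-1$ or $k+1$ that is not an $\varepsilon$-solution for $A+\nabla\varphi$. If $\|c-x_0\|_\infty\le H/2$, then $\operatorname{Loc}(k,c)$ is a point of level $k$.*

*Proof* Put $r=k\Delta$, $t=5\Delta/(2r+4\Delta)$ and $x_1=(1-t)x_0+tx^\circ$. Since
$$\tfrac\eta2\|x_0-x^\circ\|^2\le\theta(x_0)\le r+2\Delta,$$
we have $\theta(x_1)\le r-\Delta/2$ and $\|x_1-x_0\|\le\rho$. The box

$$Q_1=\{y\in X:\|y-x_1\|_\infty\le\Delta/(2M^2)\} \tag{3.4}$$

therefore lies in $K$, lies within $2\rho$ of $x_0$, and has volume at least $v$. So $x=\operatorname{Loc}(k,c)$ exists, and $\|x-x_0\|\le R:=\varepsilon/(32M^2)$.

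As $x_0$ is not a solution, we can compute $z\in X$ such that $a=\langle A(x_0),z-x_0\rangle$ and $b=\langle\nabla\theta(x_0),z-x_0\rangle$ satisfy $a+b<-\varepsilon/2$. By (3.1), $sa+b\ge-\Delta$, so $a<-\varepsilon/4$. Consequently,

$$a+\lambda b<-\varepsilon/4\qquad(0\le\lambda\le1). \tag{3.5}$$

We claim that $\|x-x_0\|\le h/8$. Otherwise $y=x+\tau(z-x)$ has $\|y-x_0\|\ge h/16$, and (3.2) gives
$$s\langle A(x_0),y-x_0\rangle\ge-3\Delta-\tau M^2+4\tau M^2>0.$$
Hence $\langle A(y),x_0-y\rangle\le0$, and
$$\langle A(x),x_0-x\rangle\le\tau M^2R+\tau\langle A(y),z-x\rangle\le\tau(a+4M^2R)\le-\tau\varepsilon/8.$$
But $x_1\in K$ gives $\langle A(x),x_0-x\rangle\ge-\gamma-M\rho\ge-\tau\varepsilon/16$. This proves the claim.

It follows that $x+\frac H4(y-x)\in K$ for all $y\in X_k$. Thus $\langle A(x),y-x\rangle\ge-\gamma'$ on $X_k$, where $\gamma'=\Delta^2/(2M^3)$. Since $\theta(x^\circ)<r$, Lagrange duality provides $\lambda\ge0$ with
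$$\langle A(x),y-x\rangle+\lambda(\theta(y)-r)\ge-\gamma'\qquad\forall y\in X.$$
Taking $y=x$, and then $y=x+\Delta M^{-3}(w-x)$ for $w\in X$, yields
$$\lambda(r-\theta(x))\le\gamma',\qquad\langle A(x)+\lambda\nabla\theta(x),w-x\rangle\ge-\tfrac{1+\lambda}2\Delta.$$
If $\lambda<1$, then (3.5) makes the last inner product at most $-\varepsilon/4+4M^2R<-\Delta$ for $w=z$. This is impossible. So $\lambda\ge1$, and $x$ has level $k$ with $s=1/\lambda$. □

**Algorithm 3.2** Define $\operatorname{Find}(k)$ by running the ellipsoid method with threshold $v$. Separate centers outside $X_k$ from $X_k$. At each center $c\in X_k$, compute $\operatorname{Loc}(k,c)$ and return it if it has level $k$. Otherwise supply $A(c)$. Report failure if $A(c)=0$ or the run ends.

1. Set $(k_0,x_0)=(0,x^\circ)$ and $k_1=k_{\max}$.
2. While $k_1-k_0>1$, run $\operatorname{Find}(k)$ with $k=\lfloor(k_0+k_1)/2\rfloor$. If it returns $x$, set $(k_0,x_0)=(k,x)$. Otherwise set $k_1=k$.
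3. Output $x_0$.

**Theorem 3.3** *PM+Pot is solvable in polynomial time. If $A$ is pseudomonotone and has the claimed Lipschitz constant, Algorithm 3.2 outputs an $\varepsilon$-solution for $A+\nabla\varphi$.*

*Proof* There are $O(\log k_{\max})$ calls, each taking polynomial time. At termination, $x_0$ has level $k_1-1$ and $\operatorname{Find}(k_1)$ fails.

Suppose that $x_0$ is not a solution. By Lemma 3.1, every center $c\in X_{k_1}$ of that run satisfies $\|c-x_0\|>H/2$. By (3.2), for each such $c$ and every $p$ in the box (3.4),
$$\langle A(p),c-p\rangle\ge\eta H^2/8-3\Delta-4\rho M^2>0.$$
Since $\operatorname{vol}Q_1\ge v$, either the run met a zero of $A$ or it cut off a point of $Q_1$. In both cases we can compute a center $c\in X_{k_1}$ and $p\in Q_1$ with $\langle A(c),p-c\rangle\ge0$. This pair violates pseudomonotonicity. □

The last step is the only place where quasimonotonicity would not suffice.

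**Theorem 3.4** *QM+Pot is UEOPL-complete. It remains so when*
$$X=[0,1]\times[-\tfrac14,\tfrac14],\qquad\nabla\varphi(x)=x-o,\qquad o=(-1,0).$$

*Proof of membership.* Level points are only approximately unique, so we construct a canonical representative of each level.

For $0\le i\le d$, let $\mathcal G_i=ih(1,\dots,1)+H\mathbb Z^d$. Let $c_i(x)$ be a coordinatewise nearest point of $\mathcal G_i$ to $x$, with ties broken by a fixed rule. Each coordinate of $x$ is closer than $h/2$ to a cell boundary for at most one $i$. Therefore

$$\|x-c_i(x)\|_\infty\le H/2-h/2\quad\text{for some }i. \tag{3.6}$$

For $k\ge1$ and $c\in\mathcal G_i$, call $(k,c)$ *good* if $x=\operatorname{Loc}(k,c)$ has level $k$ and $\|x-c\|_\infty\le H/2-h/4$. Call it a *vertex*, with point $x$, if in addition $(k,c_j(x))$ is not good for any $j<i$. Add one vertex of level $0$, with point $x^\circ$. Vertices are recognizable in polynomial time.

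If $(k,c)$ is good, $c\in\mathcal G_i$, and $x'$ has level $k$ or $k\pm1$, then (3.3) gives $\|x'-c\|_\infty<H/2$. Hence

$$c=c_i(x'). \tag{3.7}$$

Consider two vertices of the same level. If they use the same lattice, they coincide by (3.7). If they use different lattices, (3.7) contradicts the definition for the larger index. Thus two distinct vertices of one level produce a violation.

Now let $x_0$ be the point of a vertex, suppose it is not a solution, and let $k\ge1$ be an adjacent level. By Lemma 3.1, (3.3) and (3.6), some $(k,c_i(x_0))$ is good. By (3.7), the one with least $i$ is a vertex. This computes a successor and a predecessor. The predecessor of a level-one vertex is defined to be the level-zero vertex.

Encode vertices by strings of a fixed polynomial length, with the level-zero vertex encoded by $0$. Let $\mathsf V$ be the level, and let $\mathsf S,\mathsf P$ be the two procedures. They return their input on a nonvertex or on failure. Failure at a vertex produces a solution or a violation, so we may assume $\mathsf S(0)\ne0$.

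An answer (U1) or (U3) exhibits either such a failure or two vertices of one level. An answer (U4) exhibits the latter, and (U2) cannot occur. This proves membership.

*Proof of hardness.* Take an instance of UniqueEOPL. Identify strings with integers in $[0,2^n)$ and put $N=2^m$. For $0\le k<N$, let $E_k$ consist of the *edges* $(a,b)$ such that
$$\mathsf P(\mathsf S(a))=a,\qquad \mathsf V(a)\le k<\mathsf V(\mathsf S(a)),$$
where $b=\mathsf S(a)$ if $k+1=\mathsf V(\mathsf S(a))$, and $b=a$ otherwise. Then $E_{N-1}=\emptyset$.

An edge of $E_k$ is computable from either end: given $b$, we have $a=b$ if $\mathsf V(b)\le k$, and $a=\mathsf P(b)$ otherwise. Unless $0$ is an answer, $E_0$ contains an edge $e_0$ starting at $0$. Each of the following produces an answer.

- **(a)** *Two edges in the same $E_k$.* Their initial strings satisfy (U4).
- **(b)** *An edge $(a,b)\in E_k$ such that no edge of $E_{k+1}$ starts at $b$.* Then $b=\mathsf S(a)\ne a$ and $\mathsf V(b)=k+1$, so $b$ satisfies (U1) or (U2).
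- **(c)** *An edge $(a,b)\in E_k$, $k\ge1$, such that no edge of $E_{k-1}$ ends at $a$.* Then $\mathsf V(a)=k$, and either $a$ satisfies (U3) or $\mathsf P(a)$ satisfies (U2).

Put $\sigma=1/(8^{n+1}N)$ and write $x=(t,z)$. On the strip $k/N\le t\le(k+1)/N$, put $\vartheta=Nt-k$. Associate with $e=(a,b)\in E_k$ the track
$$\zeta_e(t)=\sigma\Big(a+(b-a)P_{[0,1]}(4^n\vartheta-2^na-b)\Big).$$
It is $\frac18$-Lipschitz. It moves from $\sigma a$ to $\sigma b$ during a subinterval reserved for the pair $(a,b)$.

Let $w_e$ be affine in $\vartheta$. At $\vartheta=0$ its value is $0$ in case (c) and $1$ otherwise. At $\vartheta=1$ its value is $0$ in case (b) and $1$ otherwise. Define

$$\chi_e=2w_e\Big(1-\frac{4|z-\zeta_e|}\sigma\Big)_+,\qquad A(t,z)=\sum_{e\in E_k}\chi_e\,\big(-(1+t),\ z-2\zeta_e\big). \tag{3.8}$$

The definitions agree on common boundaries of strips, since on both sides the contributing strings are those with both an incoming and an outgoing edge. Each summand is $40/\sigma$-Lipschitz. Thus $A$ is $40\cdot2^n/\sigma$-Lipschitz.

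Call $e$ *active* at $x$ if $\chi_e(x)>0$. An active edge starts at the integer nearest to $z/\sigma$, ends there, or owns the current subinterval. So only three terms need to be evaluated. They can be found by extracting bits with comparison gates and simulating $\mathsf S,\mathsf P,\mathsf V$. A bounded number of nonconstant multiplications then gives $A$, so it has a well-behaved circuit of polynomial size. By (a), we may assume that at most one edge is active at each point considered below.

*Violations.* Suppose that $x=(t,z)$ and $x'=(t',z')$ violate quasimonotonicity. Both have active edges, say $e,e'$. Put
$$\alpha=\frac{z-2\zeta_e(t)}{1+t},\qquad\alpha'=\frac{z'-2\zeta_{e'}(t')}{1+t'}.$$
Then $|\alpha|,|\alpha'|\le\frac12$, and the violation reads

$$\alpha'(z'-z)<t'-t<\alpha(z'-z). \tag{3.9}$$

Since $|z|,|z'|\le2^n\sigma$, we get $|t'-t|\le\frac12|z'-z|<1/N$. Unless (a) or (b) is exhibited, the edges are therefore equal or consecutive. In that case $|\zeta_{e'}(t')-\zeta_e(t)|\le|t'-t|/8$. Consequently,
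$$(1+t')(\alpha'-\alpha)=z'-z-2\big(\zeta_{e'}(t')-\zeta_e(t)\big)-\alpha(t'-t)$$
has the sign of $z'-z$. This contradicts (3.9).

*Solutions.* Put $t_0=\sigma/100$ and $\varepsilon=t_0^2$, and let $x$ be an $\varepsilon$-solution. Dropping the edge index, we have

$$A(x)+x-o=\big((1-\chi)(1+t),\ (1-\chi)z+2\chi(z-\zeta)\big). \tag{3.10}$$

If $\chi=0$, testing with $(t,0)$ gives $|z|\le t_0$. If $\chi>0$, then $|z|\le\frac18$, so the second component of (3.10) has absolute value at most $8\varepsilon$.

Suppose that $t\le t_0$. By (a), we may take the edge in (3.10) to be $e_0$, so $0\le\zeta\le t_0/8$. Both alternatives above give $|z|\le t_0$. Hence $|z-\zeta|\le2t_0$, and $w_{e_0}\ge1-Nt_0$ yields $\chi>1.8$. Testing with $(1,z)$ gives a contradiction.

Thus $t>t_0$. Testing with $(0,z)$ gives $1-\chi\le t_0$. Some edge $e$ is therefore active, and $t\le1-1/N$. Testing with $(1,z)$ gives $\chi-1\le t_0$. The second component of (3.10) now gives $|z-\zeta|\le t_0$. It follows that $w_e\le(1+t_0)/1.92<1$, so (b) or (c) holds. □

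We now allow any monotone $B$, for which no level function need exist. The parameters below replace the previous ones.

First we remove the boundary. Choose $M_0\ge1$ bounding $\|A\|+\|B\|+\sqrt d$. Put $\eta=\varepsilon/(4d)$, $\omega=\varepsilon/(8dM_0)$, and
$$\pi(x)=\frac{2M_0}\omega\big(x-P_{[2\omega,1-2\omega]^d}x\big),\qquad\bar B=B+\eta I+\pi.$$
Let $M\ge\max\{1/\eta,1/\omega\}$ serve for $A$ and $\bar B$. Then $\bar B$ is strongly monotone with modulus $1/M$.

If $\|sA(x)+\bar B(x)\|\le1$ with $s\in[0,1]$, then $\|\pi(x)\|\le2M_0$. So the ball of radius $\omega$ about $x$ lies in $X$, and
$$\langle\pi(x),y-x\rangle\le2\omega\|\pi(x)\|_1\le\varepsilon/2\qquad\forall y\in X.$$
In particular, $\|A(x)+\bar B(x)\|\le1/M$ makes $x$ an $\varepsilon$-solution for $A+B$.

Set
$$\tau=M^{-4},\quad\beta=M^{-16},\quad\delta=M^{-20},\quad\nu=M^{-27},\quad\iota=M^{-52}.$$
Let $s_x\in[0,1]$ minimize $\|sA(x)+\bar B(x)\|$, and put $\mathcal R(x)=s_xA(x)+\bar B(x)$. A *node* is a point $x\in X\cap M^{-53}\mathbb Z^d$ with
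$$\|\mathcal R(x)\|\le\beta,\qquad\|A(x)+\bar B(x)\|>1/M.$$
At a node, $s_x<1$ and $\|A(x)\|\ge1/(2M)$. Also $\langle\mathcal R(x),A(x)\rangle\ge0$, with equality if $s_x>0$.

**Algorithm 3.5** From a node $x$, obtain $x^+$ by rounding
$$x-\tau\big(\mathcal R(x)+\delta A(x)\big)$$
to the grid $M^{-53}\mathbb Z^d$. The rounding error is at most $\iota$.

For a node $y$, write $y\prec x$ if $\langle A(y),x-y\rangle\le-\nu$.

**Lemma 3.6** *Let $A$ be quasimonotone, $B$ monotone, and $x,y$ nodes. Then:*

1. *$x^+$ is a node or an $\varepsilon$-solution for $A+B$, and $x\prec x^+$;*
2. *if $y\prec x$, then $\langle A(x),y-x\rangle>0$;*
3. *if $y\prec x$, then $y\prec x^+$.*

*Proof* All auxiliary points below are within $3\delta$ of $x$, and hence in $X$.

(1) Put $u=-\tau\mathcal R(x)+\iota A(x)$, $\hat x=x+u$ and $E=s_xA+\bar B$. If $s_x>0$, then $\langle A(x),u\rangle=\iota\|A(x)\|^2>0$, so $\langle A(\hat x),u\rangle\ge0$. Whether or not $s_x>0$, the vector $w=E(\hat x)-E(x)$ therefore satisfies
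$$\langle w,u\rangle\ge\|u\|^2/M-\iota M^2,\qquad\|w\|\le2M\|u\|.$$
Thus $\|u-\tau w\|^2\le(1-M^{-5})\|u\|^2+2\tau\iota M^2$. Since $\tau E(\hat x)=\iota A(x)-(u-\tau w)$, we get
$$\|E(\hat x)\|\le(1-\tfrac12M^{-5})\beta+2M^{-23}.$$
Also $\|x^+-\hat x\|\le2M^{-23}$. Hence
$$\|\mathcal R(x^+)\|\le\|E(x^+)\|\le\beta-\tfrac12M^{-21}+5M^{-22}\le\beta.$$
The definition of the step further gives

$$\|x^+-x\|\le2\delta,\qquad\langle A(x),x^+-x\rangle\le-\frac{\tau\delta}{4M^2}+M\iota\le-2\nu. \tag{3.11}$$

(2) Put $\ell=\|x-y\|$. If $\ell<4M\beta$, then $\langle A(x),y-x\rangle\ge\nu-M\ell^2>0$. Otherwise, strong monotonicity gives
$$s_y\langle A(y),x-y\rangle+s_x\langle A(x),y-x\rangle\ge\ell^2/M-2\beta\ell\ge\ell^2/(2M).$$
The first term is nonpositive, so

$$\langle A(x),y-x\rangle\ge\ell^2/(2M). \tag{3.12}$$

(3) If $\ell\le M^{-8}$, then (3.11) gives $\langle A(y),x^+-x\rangle\le-2\nu+2M\ell\delta\le0$, as required.

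Otherwise put $p=x^++4M^2\nu A(y)$, so that $\|p-x\|\le3\delta$. By (3.12),
$$\langle A(p),y-p\rangle\ge\tfrac12M^{-17}-6M^2\delta>0.$$
Quasimonotonicity gives $\langle A(y),p-y\rangle\le0$. Hence $\langle A(y),x^+-y\rangle\le-4M^2\nu\|A(y)\|^2\le-\nu$. □

**Theorem 3.7** *QM+Mon belongs to CLS.*

*Proof* By Lemma 2.3 it suffices to prove membership in PLS.

To start, apply Lemma 2.5 to $\bar B$ on $X$ with $\gamma=\omega\beta/(2M)$. By the definition of $\pi$, $\bar B_i(x)>0$ implies $x_i\ge\omega$, and $\bar B_i(x)<0$ implies $x_i\le1-\omega$. The output therefore satisfies $\|\bar B(x)\|\le\beta/2$. After rounding it is a node or a solution.

Put $r=\nu/(2M)$. A *block of rank $j$* is a list of at most $(d+1)^2$ nodes, with probability weights $\mu$ of the precision in Lemma 2.6, such that
$$\det\Sigma(\mu)\ge r^{2d}\big(1+\tfrac1{20d}\big)^j.$$
A single node is a block of rank zero. Since $\det\Sigma(\mu)\le2^d$, every rank is $O(d^2\log M)$.

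A *state* consists of a list of blocks with strictly decreasing recorded ranks, followed by a current node $x$. We require $y\prec y'$ whenever the node $y$ occurs before $y'$ in the whole list. The value of a state is $\sum2^j$, taken over the ranks of its blocks. States have polynomial length and can be recognized in polynomial time. The initial state has no blocks.

Given a state, append $x$ as a block of rank zero and make $x^+$ the current node. By Lemma 3.6(1) and (3), either we have a solution or the ordering condition still holds.

While the last two blocks have equal rank, merge them as follows. Let $y^*$ be the last node of the earlier block. The affine function $\langle A(y^*),\cdot-y^*\rangle$ is nonnegative on that block by Lemma 3.6(2), and at most $-\nu$ on the later block. So the blocks are separated by a slab of width $2r$. Lemma 2.6 replaces them by a block of the next rank, whose nodes keep their order.

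Merging preserves the sum $\sum2^j$. Thus in polynomial time we obtain an answer or a state whose value is larger by one. □

## 4 Application to split equilibrium and fixed point problems

**Proposition 4.1** *Let $F,G$ be continuous and $T,S$ nonexpansive. Then a generalized solution exists. Suppose also that some $p\in\Omega$ satisfies*
$$\langle Fx,p-x\rangle\le0,\qquad\langle Gu,Lp-u\rangle\le0\qquad\forall(x,u)\in C\times D.$$
*Then the generalized solutions are exactly the pairs $(x,Lx)$ with $x\in\Omega$. The extra assumption holds whenever $F,G$ are pseudomonotone and $\Omega\ne\emptyset$.*

*Proof* Existence follows from Brouwer's theorem. Nonexpansiveness gives $\langle x-Tx,p-x\rangle\le-\frac12\|x-Tx\|^2$, and similarly for $S$. Testing a generalized solution with $(p,Lp)$ therefore gives
$$0\le-\tfrac12\|x-Tx\|^2-\tfrac12\|u-Su\|^2-\|Lx-u\|^2.$$
All three terms vanish. Hence $\Phi(x,u)=(Fx,Gu)$, and $x\in\Omega$. The converse and the last assertion follow from the definitions. □

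**Theorem 4.2** *Let $C,D$ be rational boxes, possibly degenerate, and let $L$ be a rational matrix. In the model of Sect. 2, consider finding an $\varepsilon$-solution for (1.2) or a violation. Quadratics and projections onto boxes are given explicitly.*

1. *If $F$ is pseudomonotone, $G$ is the gradient of a convex quadratic, and $T,S$ are projections onto subboxes, the problem is solvable in polynomial time.*
2. *If $F$ is instead quasimonotone and the other data are as in (1), the problem is UEOPL-complete.*
3. *If $F$ is quasimonotone, $G$ is monotone, and $T,S$ are nonexpansive, the problem is in CLS and is UEOPL-hard.*
4. *If $F,G$ are pseudomonotone and $T,S$ are projections onto subboxes, the problem is PPAD-complete, even when both spaces are planar and $L=I$.*

*Proof* The operator $A(x,u)=(Fx,0)$ inherits the monotonicity property of $F$. In (1) and (2), $\Phi-A$ is the gradient of a potential. In (3) it is monotone. A violation for either summand is a violation for one of the original mappings. So the upper bounds follow from Theorems 3.3, 3.4 and 3.7.

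For hardness in (2) and (3), take $C$ to be the rectangle of Theorem 3.4, $D=\{o\}$, $G=0$, and let $L,T,S$ be identities. The problem becomes the variational inequality for $Fx+x-o$.

Membership in (4) follows from Lemma 2.3. For hardness, rescale a planar fixed point instance to $[1,2]^2$ and compose it with the projection onto that square. This gives an $\ell$-Lipschitz map $\psi:[0,2]^2\to[1,2]^2$. Take $C=[0,2]^2$, $D=[0,2]\times[0,4]$, $L=I$, $T=S=P_{\{0\}}$, and
$$Fx=(-\psi_1(x),0),\qquad Gu=(0,-\psi_2(u_1,u_2/2)).$$
Each operator is a positive function times a constant vector, and so is pseudomonotone.

Let $\xi=(x,u)$ be an $\varepsilon$-solution. Put $a=\psi_1(x)$, $b=\psi_2(u_1,u_2/2)$ and $\xi^*=((a,b),(a,2b))\in C\times D$. Then
$$\Phi(\xi)=\begin{pmatrix}2I&-I\\-I&I\end{pmatrix}(\xi-\xi^*).$$
This matrix dominates $\frac13I$, so testing with $\xi^*$ gives $\|\xi-\xi^*\|\le\sqrt{3\varepsilon}$. Therefore $\|x-\psi(x)\|\le(1+2\ell)\sqrt{3\varepsilon}$, unless $x$ and $(u_1,u_2/2)$ violate the Lipschitz bound. □

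The Nash–Cournot bifunction $g(u,v)=\langle Uu+Vv,v-u\rangle$ of [22] has diagonal gradient $(U+V)u$, with $U+V$ symmetric positive semidefinite. Thus part (1) covers the model of [22, Example 5.1] with arbitrary linear costs added and with any Lipschitz pseudomonotone circuit as its first operator.

## 5 Examples

*Example 5.1* The polynomial-time case need not have a Minty solution. On $X=[0,3]$, let $A(x)=-P_{[1,2]}(2x-\frac32)$ and $\varphi(x)=x^2/2$. The operator $A$ is negative, and hence pseudomonotone. The sum $A+\nabla\varphi$ vanishes exactly at $1,\frac32,2$. It is positive at $\frac54$ and negative at $\frac74$. A point $p$ with $(A(x)+x)(x-p)\ge0$ for all $x$ would satisfy both $p\le\frac54$ and $p\ge\frac74$.

*Example 5.2* Suppose that the edges in the proof of Theorem 3.4 form a single chain starting with $e_0$. Join their tracks into one function $\zeta$, constant after the last edge. The calculation following (3.9) remains valid when its second inequality is nonstrict. So the field
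$$n(t,z)=(-(1+t),\ z-2\zeta(t))$$
is pseudomonotone on the whole rectangle. Since (3.8) equals $\chi n$ with $\chi\ge0$, the operator $A+\delta n$ is pseudomonotone for every $\delta>0$.

These hard operators are thus uniform limits of pseudomonotone ones. This explains the exact evaluation in Theorem 3.3: Algorithm 3.2 uses the direction of an operator value however small that value is.

## 6 Conclusions

For Lipschitz circuit data on boxes, we located four versions of the split equilibrium and fixed point problem without assuming consistency. They are, respectively, solvable in polynomial time, UEOPL-complete, in CLS and UEOPL-hard, and PPAD-complete. The algorithms were designed for these bounds and have not been tested numerically.

Two questions are not settled here. We do not know whether QM+Mon belongs to UEOPL. We also do not know whether Theorem 3.3 remains true when the gradient is replaced by an arbitrary monotone operator.
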